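\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[UKenglish]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argument}{\mathord{\,\cdot\,}}
\newcommand{\dx}{\;\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\duality}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\dom}[1]{\operatorname{dom}\left(#1\right)}
\newcommand{\sys}{\Sigma(A,B,C,\mathbf{G})}
\newcommand{\Cinf}{\mathrm{C}^\infty}
\newcommand{\Cc}{\mathrm{C}_c^\infty}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
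\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title[BIBO stability with reflexive output space]{BIBO Stability with Reflexive
Output Space: A Short Proof that Smooth Inputs Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arora and Wierzba proved that a $\Cinf$-BIBO stable system node with reflexive
output space is $L^\infty$-BIBO stable with the same constant. We give a short
proof of this theorem. It rests on one identity: the generalised output, applied
to a test function, is a point value of the classical output of a single smooth
input. As a further application of the identity, we show that the two notions of
BIBO stability agree for all system nodes with a given output space if and only if
that space contains no isomorphic copy of $c_0$.
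\end{abstract}

\maketitle

\section{Introduction}

A linear system
\[
    \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,
\]
is bounded-input bounded-output (BIBO) stable if, on every interval $[0,t]$, the
supremum norm of $y$ is at most a fixed multiple of that of $u$. When the
coefficients are matrices, it does not matter whether this is required for smooth
inputs or for all bounded measurable ones. When $B$ and $C$ are unbounded
operators, the output of a measurable input is a priori only a distribution. One
then has to decide whether an estimate for smooth inputs forces this distribution
to be a bounded function.

Schwenninger, Wierzba, and Zwart~\cite{SWZ} formalised the two requirements for
system nodes as $\Cinf$- and $L^\infty$-BIBO stability. They proved them equivalent
for finite-dimensional input and output spaces by writing the output as a
convolution with a measure \cite[Theorems~3.4 and~3.5]{SWZ}. The analogous
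equivalence for $L^1$-norms holds in all Banach spaces \cite[Proposition~5.1]{SW}.
For supremum norms, Arora and Wierzba showed that the equivalence fails for the
output space $\mathrm C[0,\frac12]$ \cite[Example~2.4]{AW}, but holds for every
reflexive output space \cite[Theorem~2.8]{AW}. The latter theorem is the subject of
this note.

The proof in~\cite{AW}, which is the only one we know of, has three stages. A closed
graph argument shows that the output depends continuously, as a distribution, on the
input in $L^1$ \cite[Lemma~2.6]{AW}. The input is then approximated by smooth
functions, and a representative of the output is extracted by weak compactness in a
Bochner space $L^2$. Finally, a second approximation argument and a countable
norming set show that this representative satisfies the BIBO estimate
\cite[Proposition~2.5 and Corollary~2.7]{AW}.

\subsection{Contributions}

The input and state spaces are arbitrary Banach spaces throughout.
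\begin{enumerate}[\upshape (1)]
    \item {\bf A short proof for reflexive output spaces}
    (Section~\ref{sec:reflexive}).
    We prove \cite[Theorem~2.8]{AW}, including the preservation of the constant
    (Theorem~\ref{thm:reflexive}). Instead of approximating the input, we move the
    test function from the output to the input (Lemma~\ref{lem:identity}). This
    shows at once that the output is a bounded operator on scalar $L^1$, with the
    required norm. Such an operator into a reflexive space is given by a function
    with the same bound. This last fact is classical, and we include its proof
    (Lemma~\ref{lem:representation}). Thus the continuity lemma, the approximating
    inputs, the weak compactness in a Bochner space, and the separate recovery of
    the estimate are all dispensed with.

    \item {\bf The optimal condition on the output space}
    (Section~\ref{sec:c0}).
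    The two notions agree for all system nodes with output space $Y$ precisely when
    $Y$ contains no isomorphic copy of $c_0$ (Theorem~\ref{thm:c0}). This covers,
    for instance, $Y=L^1$. It is a supplement, and it is not used in~(1).
\end{enumerate}

\subsection{Notation}

Banach spaces are complex, $Y'$ is the dual of $Y$, and $T'$ is the adjoint of a
bounded operator $T$. Vector-valued $L^p$-spaces are understood in the sense of
Bochner, and $\one_E$ is the indicator function of $E$. Functions on
$\bbR_+=[0,\infty)$ or on a subinterval are extended by zero to $\bbR$ whenever they
are shifted or convolved. For a $C_0$-semigroup $\bbT$ on $X$ with generator $A$, we
write $X_1$ for $\dom{A}$ with the graph norm and $X_{-1}$ for the extrapolation
space. The extrapolated semigroup and its generator are $\bbT_{-1}$ and $A_{-1}$.

\subsection{System nodes and BIBO stability}

We work in the setting of \cite[Section~1.3]{AW}. A \emph{system node} $\sys$ on
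Banach spaces $(U,X,Y)$ consists of the generator $A$ of a $C_0$-semigroup $\bbT$ on
$X$, operators $B\in\calL(U,X_{-1})$ and $C\in\calL(X_1,Y)$, and an analytic
$\calL(U,Y)$-valued function $\mathbf G$. The latter is defined on the open
half-plane to the right of the growth bound of $\bbT$, where it satisfies
\begin{equation}\label{eq:transfer}
    \mathbf G(\alpha)-\mathbf G(\beta)
    =C\bigl[(\alpha-A_{-1})^{-1}-(\beta-A_{-1})^{-1}\bigr]B.
\end{equation}
The pairs $(x,w)\in X\times U$ with $A_{-1}x+Bw\in X$ form a Banach space
$\dom{C\&D}$ under the norm $\norm{x}_X+\norm{w}_U+\norm{A_{-1}x+Bw}_X$. The formula
\[
    C\&D\begin{bmatrix}x\\w\end{bmatrix}
    \coloneqq C\bigl[x-(\beta-A_{-1})^{-1}Bw\bigr]+\mathbf G(\beta)w
\]
defines a bounded operator from this space to $Y$, independent of $\beta$.

The initial state will always be zero. For $u\in L^1_{\mathrm{loc}}(\bbR_+;U)$, put
\[
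    x_u(s)\coloneqq\int_0^s\bbT_{-1}(r)Bu(s-r)\dx r,
    \qquad
    W_u(s)\coloneqq\int_0^s(s-r)\begin{bmatrix}x_u(r)\\u(r)\end{bmatrix}\dx r.
\]
From systems theory we use only the following two facts, on which the definitions of
the two stability notions already rely.
\begin{enumerate}[label=\upshape(S\arabic*)]
    \item\label{S1} We have $x_u\in\mathrm C(\bbR_+;X_{-1})$ and
    $W_u\in\mathrm C(\bbR_+;\dom{C\&D})$
    \cite[Theorem~3.8.2 and Lemma~4.7.9]{Staffans}. The \emph{generalised output}
    $y_u$ is defined as the second distributional derivative of
    $F_u\coloneqq(C\&D)W_u$, that is,
    \[
        y_u(\psi)\coloneqq\int_0^\infty\psi''(s)\,(C\&D)W_u(s)\dx s,
        \qquad\psi\in\Cc((0,\infty)).
    \]

    \item\label{S2} Each $v\in\Cc((0,\infty);U)$ admits a unique classical
    solution, and its state is $x_v$. The \emph{classical output}
    $y_v(s)\coloneqq C\&D\left[\begin{smallmatrix}x_v(s)\\v(s)\end{smallmatrix}\right]$
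    is continuous and represents the generalised output
    \cite[Lemma~4.7.8 and Theorem~4.7.11]{Staffans}.
\end{enumerate}
Here a locally integrable function $g$ \emph{represents} $y_u$ on an open interval if
$y_u(\psi)=\int\psi(s) g(s)\dx s$ for all scalar test functions $\psi$ on that
interval. In this case $F_u$ differs from a second primitive of $g$ by an affine
function. Integration by parts then gives the corresponding identity for the
$Y'$-valued test functions used in~\cite{AW}.

\begin{definition}
    Let $c\ge0$ and consider the estimate
    \begin{equation}\label{eq:bibo}
        \norm{y_u}_{L^\infty([0,t];Y)}\le c\norm{u}_{L^\infty([0,t];U)}
        \quad\text{for all }t>0.
    \end{equation}
    A system node is
    \begin{enumerate}[\upshape (a)]
        \item \emph{$\Cinf$-BIBO stable} with constant $c$ if \eqref{eq:bibo} holds
        for all $u\in\Cc((0,\infty);U)$;
        \item \emph{$L^\infty$-BIBO stable} with constant $c$ if, for all
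        $u\in L^\infty_{\mathrm{loc}}(\bbR_+;U)$, the output $y_u$ has a
        representative in $L^\infty_{\mathrm{loc}}(\bbR_+;Y)$ which
        satisfies~\eqref{eq:bibo}.
    \end{enumerate}
\end{definition}

By~\ref{S2}, property (b) implies (a) with the same constant, so only the converse
is at issue.

\section{Equivalence of the two notions for reflexive output spaces}
\label{sec:reflexive}

\begin{theorem}[{Arora--Wierzba \cite[Theorem~2.8]{AW}}]\label{thm:reflexive}
    A system node with reflexive output space $Y$ that is $\Cinf$-BIBO stable with
    constant $c\ge0$ is also $L^\infty$-BIBO stable with constant $c$.
\end{theorem}

The key is the following identity, valid for every system node. It is an instance of
the familiar principle that time-invariant linear maps commute with convolutions.
Time invariance also underlies the finite-dimensional argument in
\cite[Propositions~3.8 and~3.10]{SWZ}, where it serves to construct an impulse
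response.

\begin{lemma}\label{lem:identity}
    Let $u\in L^1_{\mathrm{loc}}(\bbR_+;U)$, $t>0$, and $\psi\in\Cc((0,t))$. Then
    $v\coloneqq\psi(t-\argument)*(\one_{[0,t]}u)$ belongs to $\Cc((0,\infty);U)$, and
    \[
        y_u(\psi)=y_v(t).
    \]
\end{lemma}

\begin{proof}
    Since $W_u$ on $[0,t]$ depends only on $u$ on $[0,t]$, we may assume that
    $u=\one_{[0,t]}u$. The function $\rho\coloneqq\psi(t-\argument)$ lies in
    $\Cc((0,t))$, so $v=\rho*u$ is smooth with compact support in $(0,2t)$. Fubini's
    theorem gives $x_v=\rho*x_u$. Integrating by parts twice in $X_{-1}\times U$, we
    obtain
    \[
        \int_0^t\psi''(s)W_u(s)\dx s
        =\int_0^t\rho(t-s)\begin{bmatrix}x_u(s)\\u(s)\end{bmatrix}\dx s
        =\begin{bmatrix}x_v(t)\\v(t)\end{bmatrix}.
    \]
    By~\ref{S1}, the integral on the left exists in $\dom{C\&D}$, which embeds
    continuously into $X_{-1}\times U$. Applying $C\&D$ gives the claim.
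\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflexive}]
    Let $u\in L^\infty_{\mathrm{loc}}(\bbR_+;U)$ and $t>0$. For $\psi\in\Cc((0,t))$,
    take $v$ as in Lemma~\ref{lem:identity}. Since $y_v$ is continuous, the estimate
    for smooth inputs gives
    \begin{equation}\label{eq:key}
        \norm{y_u(\psi)}_Y=\norm{y_v(t)}_Y
        \le c\norm{v}_{L^\infty([0,t];U)}
        \le c\norm{u}_{L^\infty([0,t];U)}\norm{\psi}_{L^1([0,t])}.
    \end{equation}
    So $y_u$ extends to an operator $L^1([0,t])\to Y$ of norm at most
    $c\norm{u}_{L^\infty([0,t];U)}$. By Lemma~\ref{lem:representation} below, $y_u$
    is represented on $(0,t)$ by an element of $L^\infty([0,t];Y)$ with the same
    bound. Representatives are unique almost everywhere, so those for different $t$
    are restrictions of one function, and this function satisfies~\eqref{eq:bibo}.
\end{proof}

The representation lemma just used goes back to Dunford and Pettis~\cite{DP} and
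Phillips~\cite{Phillips}. To make the whole argument visible, we give the standard
proof by difference quotients; compare \cite[Section~1.2]{ABHN}. It uses Pettis'
theorem that weakly measurable functions with values in a separable Banach space are
strongly measurable \cite[Theorem~II.1.2]{DU}.

\begin{lemma}\label{lem:representation}
    Let $Y$ be reflexive and $T\in\calL(L^1([0,t]),Y)$. Then there is
    $g\in L^\infty([0,t];Y)$ with $\norm{g}_{L^\infty}\le\norm{T}$ such that
    $T\psi=\int_0^t\psi(s)g(s)\dx s$ for all $\psi\in L^1([0,t])$.
\end{lemma}

\begin{proof}
    Replacing $Y$ by the closure of the range of $T$, we may assume that $Y=Y''$ is
    separable, and hence so is $Y'$. Put
    $g_n(s)\coloneqq nT\one_{[s,s+1/n]\cap[0,t]}$, so that
    $\norm{g_n(s)}_Y\le\norm{T}$. For each $y'\in Y'$, Lebesgue's differentiation
    theorem for the scalar function $T'y'\in L^\infty([0,t])$ gives
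    \begin{equation}\label{eq:lebesgue}
        \duality{y'}{g_n(s)}\to(T'y')(s)\quad\text{for almost every }s.
    \end{equation}
    Off one null set, this holds for all $y'$ in a countable dense subset of $Y'$.
    For such $s$, the bounded sequence $(g_n(s))$ therefore converges weakly to some
    $g(s)\in Y''=Y$ with $\norm{g(s)}_Y\le\norm{T}$. By~\eqref{eq:lebesgue}, every
    $y'\in Y'$ satisfies $\duality{y'}{g(\argument)}=T'y'$ almost everywhere. Thus
    $g$ is strongly measurable by Pettis' theorem, and
    $\duality{y'}{T\psi}=\int_0^t\psi(s)\duality{y'}{g(s)}\dx s$ for all $y'$ and
    $\psi$.
\end{proof}

This completes the proof of Theorem~\ref{thm:reflexive}.

\begin{remark}
    Lemma~\ref{lem:representation} is not an additional cost in comparison
    with~\cite{AW}. The proof there invokes the reflexivity of $L^2([0,t];Y)$, and
    the usual proof of that fact starts from this representation property; see
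    \cite[Section~IV.1]{DU}.
\end{remark}

\section{Output spaces for which the two notions coincide}
\label{sec:c0}

Estimate~\eqref{eq:key} holds for every output space. It can be used to determine
exactly how far the assumption of reflexivity may be relaxed.

\begin{theorem}\label{thm:c0}
    For a Banach space $Y$, the following are equivalent:
    \begin{enumerate}[label=\upshape(\roman*)]
        \item\label{itm:no-c0} No closed subspace of $Y$ is isomorphic to $c_0$.
        \item\label{itm:all} Every $\Cinf$-BIBO stable system node with output space
        $Y$ is $L^\infty$-BIBO stable with the same constant.
        \item\label{itm:scalar} Every $\Cinf$-BIBO stable system node with input
        space $\bbC$ and output space $Y$ is $L^\infty$-BIBO stable.
    \end{enumerate}
\end{theorem}

For state spaces, condition~\ref{itm:no-c0} is known from Baillon's theorem on
maximal regularity and from related results on admissibility \cite{JSW,PS}. We use it
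through the theorem of Bessaga and Pe\l czy\'nski~\cite{BP}, see also
\cite[Section~2.4]{AK}: \emph{if $Y$ satisfies~\ref{itm:no-c0} and $(z_n)$ is a
sequence in $Y$ whose sums over finite subsets of $\bbN$ are uniformly bounded, then
$\sum_n z_n$ converges in norm.} Passing from continuous to measurable functions by
means of this theorem is a known device in the theory of vector measures; compare
\cite[Chapter~VI]{DU}.

Necessity comes from the following example. It adapts the transport system of
\cite[Example~2.4]{AW}. We observe the state only along a null sequence of points and
replace the step input by the indicator of a Cantor set of positive measure.

\begin{example}[Failure of the equivalence for $Y=c_0$]\label{ex:c0}
    Let $K\subseteq(0,1)$ be compact, nowhere dense, and of positive measure. Since
    $K$ contains no interval, for each $m\in\bbN$ the open sets
    $r+(\bbR\setminus K)$ with $0<r<1/m$ cover $K$, and hence finitely many of them
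    do. Listing these finitely many $r$ for $m=1,2,\dots$ gives a null sequence
    $(r_n)$ in $(0,1)$ such that
    \begin{equation}\label{eq:escape}
        \text{for every $s\in K$, there are infinitely many $n$ with }
        s-r_n\notin K.
    \end{equation}

    Let $U=\bbC$, $X=L^1([0,1])$, and $Y=c_0$. The operator $Af=-f'$ with domain
    $\{f\in W^{1,1}((0,1)):f(0)=0\}$ generates the nilpotent right-shift semigroup.
    Write $e_\lambda(\xi)=e^{-\lambda\xi}$ and set
    \[
        B\coloneqq-A_{-1}e_0,\qquad
        Cf\coloneqq(f(r_n))_{n\in\bbN},\qquad
        \mathbf G(\lambda)\coloneqq C(e_\lambda-e_0).
    \]
    Then $C\in\calL(X_1,c_0)$. From $A(e_\lambda-e_0)=\lambda e_\lambda$ we get
    $(\lambda-A_{-1})^{-1}B=e_\lambda$. So \eqref{eq:transfer} holds, and
    $C\&D\left[\begin{smallmatrix}f\\w\end{smallmatrix}\right]=C(f-we_0)$. The
    classical solution for $v\in\Cc((0,\infty))$ is
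    \[
        x_v(s)=v(s-\argument),\qquad
        y_v(s)=\bigl(v(s-r_n)-v(s)\bigr)_{n\in\bbN}.
    \]
    Hence this system node is $\Cinf$-BIBO stable with constant $2$.

    Now let $u=\one_K$. By Lemma~\ref{lem:identity} with $t=1$, the $n$th coordinate
    of $y_u(\psi)$ equals $\int_0^1\psi(s)\bigl(u(s-r_n)-u(s)\bigr)\dx s$ for all
    $\psi\in\Cc((0,1))$. A representative $g$ of $y_u$ on $(0,1)$ would therefore
    satisfy $g(s)=(u(s-r_n)-u(s))_{n\in\bbN}$ almost everywhere.
    By~\eqref{eq:escape}, this sequence has infinitely many entries equal to $-1$
    whenever $s\in K$, so it is not in $c_0$. As $K$ has positive measure, no
    representative exists.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:c0}]
    ``\ref{itm:no-c0} $\Rightarrow$ \ref{itm:all}'':
    Let $c$ be a $\Cinf$-BIBO constant and fix $t>0$. Let $\calR$ be the vector space
    of those $u\in L^\infty([0,t];U)$ whose output is represented on $(0,t)$ by an
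    element of $L^\infty([0,t];Y)$, again denoted by $y_u$. By~\ref{S2}, it contains
    $\Cc((0,t);U)$. Taking for $\psi$ in~\eqref{eq:key} the translates of a
    non-negative mollifier and passing to the limit, we find that
    \begin{equation}\label{eq:on-R}
        \norm{y_u}_{L^\infty([0,t];Y)}\le c\norm{u}_{L^\infty([0,t];U)}
        \quad\text{for all }u\in\calR.
    \end{equation}
    As $t$ is arbitrary, it suffices to show that $\calR=L^\infty([0,t];U)$.

    \emph{Step 1}: We claim that if $u_n\in\calR$ and $\sum_n\norm{u_n(s)}_U\le M$
    almost everywhere for some constant $M$, then the pointwise sum
    $u\coloneqq\sum_nu_n$ lies in $\calR$. There are only countably many finite sets
    $I\subseteq\bbN$. So by~\eqref{eq:on-R}, almost every $s$ satisfies
    $\norm{\sum_{n\in I}y_{u_n}(s)}_Y\le cM$ for all such $I$. By the
    Bessaga--Pe\l czy\'nski theorem, $\sum_ny_{u_n}$ converges almost everywhere and
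    boundedly to some $g\in L^\infty([0,t];Y)$.

    Exchanging the two norms in the last step of~\eqref{eq:key} gives
    $\norm{y_f(\psi)}_Y\le c\norm{f}_{L^1}\norm{\psi}_{L^\infty}$ for all
    $f\in L^1([0,t];U)$ and $\psi\in\Cc((0,t))$. Since $\sum_nu_n$ converges to $u$
    in $L^1([0,t];U)$, this estimate and dominated convergence yield
    \[
        y_u(\psi)=\sum_ny_{u_n}(\psi)=\int_0^t\psi(s)g(s)\dx s,
    \]
    which proves the claim.

    \emph{Step 2}: We apply Step~1 repeatedly. Let $w\in U$. If $E\subseteq(0,t)$ is
    open, a partition of unity writes $\one_E$ as a countable sum of non-negative
    test functions, so $\one_Ew\in\calR$. Taking complements in $(0,t)$ gives the
    same for compact $E$. It then follows for measurable $E$, which is a countable
    disjoint union of compact sets up to a null set. Hence $\calR$ contains all
    bounded, measurable, countably valued functions. Every $u\in L^\infty([0,t];U)$
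    is essentially separably valued, so there are such functions $f_n$ with
    $\norm{u-f_n}_{L^\infty}\le2^{-n}$. Thus $u=f_1+\sum_n(f_{n+1}-f_n)\in\calR$.

    ``\ref{itm:all} $\Rightarrow$ \ref{itm:scalar}'': This is a special case.

    ``\ref{itm:scalar} $\Rightarrow$ \ref{itm:no-c0}'':
    Suppose that $J:c_0\to Y$ is an isomorphic embedding, and take the system node
    and the input $u$ from Example~\ref{ex:c0}. Then $\Sigma(A,B,JC,J\mathbf G)$ is
    $\Cinf$-BIBO stable, and its output for $u$ is $Jy_u$. By~\ref{itm:scalar}, this
    output has a representative $g$. The mollifications of $g$ take values in the
    closed subspace $J(c_0)$, and hence so does $g$ almost everywhere. But then
    $J^{-1}g$ represents $y_u$, contrary to Example~\ref{ex:c0}.
\end{proof}

\end{document}
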